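# Globally stable and near-optimal filtering in target tracking using mobile range sensors without speed limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Gaussian target in $\mathbb R^n$, $n\ge2$, is observed by $N\ge1$ mobile sensors. They measure Euclidean range in additive white noise, share their data, and have no speed limit or sensing cutoff. Under a detectability condition, which is also necessary, we construct a finite-dimensional filter and a sensor control whose error is exponentially bounded in all moments, for every initial error and every noise level. The infimum of the achievable mean-square error levels is shown to be the value of a convex program. If the target is also controllable from its disturbance, the least excess over this value at mean sensor–target distance $R$ is of exact order $R^{-2}$ as $R\to\infty$. The lower bounds hold for all causal filters and all adaptive sensor motions.

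## 1 Introduction

When mobile sensors follow a target, estimation and motion depend on each other. The estimate decides where the sensors go, and their positions decide how informative the next measurements are. Over an infinite horizon, Gaussian noise drives the error out of any small region in which a linearization is accurate. A mean-square guarantee must therefore cover large errors in the whole closed loop.

Hu and Hu (2010) studied a second-order target whose acceleration comes from a noisy linear exogenous system. Their main theorem asserts that an observer-based filter has exponentially bounded mean-square error. It assumes observability, two algebraic conditions on the gain, a local bound on the Taylor remainder of the measurement map, and a lower bound on its Jacobian along the estimate. The Lyapunov inequality in the proof is established only for small errors, and these hypotheses do not give a bound for all initial errors (Remark 2). We consider the same target with their principal example of a sensor, the Euclidean range.

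Other results cover parts of this problem. The analyses of the extended Kalman filter (EKF) by Picard (1991) and Reif et al. (2000) require small noise. Karvonen et al. (2020) obtain verifiable time-uniform bounds, but for linear measurements. Globally convergent range-based observers are known for deterministic models (Batista et al., 2011; Shames et al., 2012; Hamel and Samson, 2017). They use squared ranges, which cannot be formed from a range observed in white noise. The discrete-time encirclement scheme of Liu et al. (2025) takes the noise to be additive on the squared range.

On the side of performance, Martínez and Bullo (2006) and Zhao et al. (2013) optimize the Fisher information of a sensor placement, and States et al. (2026) optimize the EKF covariance along a trajectory. These criteria are surrogates for the true error. For linear sensors, Le Ny et al. (2011) determine the optimal long-run error by a convex program. This leaves a question: can range sensors track the target globally in closed loop, and how small can the true error be?

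We give two results, for sensors with shared data and no speed limit or sensing cutoff.

* **Global tracking (Theorem 1).** Detectability alone suffices, at every noise level and even with a single sensor. No condition on the initial error is needed, and nothing is assumed about the Jacobian along the trajectory. The design enlarges the formation in response to the measured linearization error.
* **Sharp accuracy (Theorem 2 and Corollary 1).** The infimum of the mean-square levels over all filters and sensor motions is the value $\mathcal E_*$ of a convex program. For a controllable target, the optimal error at large mean distance $R$ lies between $\mathcal E_*+c_0R^{-2}$ and $\mathcal E_*+CR^{-2}$, and our design achieves the upper bound.

The adaptive radius is related to zooming in quantized control (Brockett and Liberzon, 2000). The bound $\mathcal E_*$ combines the information inequality of Bobrovsky and Zakai (1976), proved here for adaptive sensors, with the averaging argument of Le Ny et al. (2011). The $R^{-2}$ lower bound uses a second-order test variable in the spirit of Bhattacharyya (1946), chosen so that the viewing directions cancel. We know of no earlier global closed-loop bound, or matching accuracy bounds, for this model.

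Section 2 states the model and the convex program. Section 3 gives the filter and proves the upper and lower bounds. Section 4 constructs the formations and the sensor controls, and Section 5 concludes.

We write $|\cdot|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\preceq$ for the semidefinite order. Constants $C$ and $C_p$ may change from line to line. We put $\mathcal F_af(t)=\int_0^t\mathrm e^{-a(t-s)}f(s)\,ds$. Finally, $\nu(y)=y/|y|$ with $\nu(0)=0$, so that $|\nu(y+b)-\nu(y)|\le2|b|/|y|$ for $y\neq0$.

## 2 Problem formulation

The target has position $x\in\mathbb R^n$, $n\ge2$, velocity $v$ and exogenous state $\zeta\in\mathbb R^m$. The state $z=\mathrm{col}(x,v,\zeta)$ satisfies

$$
dz=Az\,dt+B\,dW,\qquad
A=\begin{pmatrix}0&I_n&0\\0&0&D\\0&0&\Gamma\end{pmatrix},\quad
B=\begin{pmatrix}0\\0\\F\end{pmatrix}.\tag{1}
$$

Let $H=(I_n,0,0)$, so that $x=Hz$, $HH^T=I_n$ and $AH^T=0$. Sensor $i$, located at $s_i(t)$, observes

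$$
dY_i=r_i\,dt+\sigma_i\,dV_i,\qquad r_i=|x-s_i|,\qquad Y_i(0)=0,\qquad i=1,\dots,N.\tag{2}
$$

Here $\sigma_i>0$, and $W,V_1,\dots,V_N$ are independent standard Brownian motions, independent of $z(0)$. Put $\tau=\sum_i\sigma_i^{-2}$.

A *scheme* specifies an estimate $\hat z(t)$ and continuous sensor paths $s_i(t)$ as progressively measurable functionals of $Y$. We require that (1)–(2) have a weak solution on $[0,\infty)$ for every law of $z(0)$. The error is $e=z-\hat z=\mathrm{col}(e_x,e_v,e_\zeta)$.

The solution is unique in law. Indeed, stop when $\sum_i\int r_i^2dt$ reaches a given level. Up to that time, the law of $(z(0),W,Y)$ has the Girsanov density with respect to the law under which the $Y_i/\sigma_i$ are independent Brownian motions. These stopping times tend to infinity (compare Karatzas and Shreve, 1991, Proposition 5.3.10).

**Definition 1.** A scheme *tracks the target at level* $a_3$ if there are $a_1,a_2>0$ and $o_0\ge0$ such that, for every deterministic $z(0)$ and every $t\ge0$,

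$$
\mathbb E|e(t)|^2\le a_1(|e(0)|+o_0)^2\,\mathrm e^{-a_2t}+a_3.\tag{3}
$$

The constant $o_0$ accounts for sensors that start out of position.

**Assumption 1.** The pair $(\Gamma,D)$ is detectable.

By the Hautus test, this is equivalent to detectability of $(A,H)$.

**Remark 1.** Assumption 1 is necessary for tracking. If it fails, some $b$ satisfies $H\mathrm e^{At}b\equiv0$ and $\inf_{t\ge0}|\mathrm e^{At}b|>0$. The initial states $\pm jb$ give the same law of $(W,Y)$, so at each time one of the two mean-square errors is at least $j^2|\mathrm e^{At}b|^2$. Letting $t\to\infty$ and then $j\to\infty$ contradicts (3).

**Remark 2.** A global theorem must use more about the measurement map than the local hypotheses of Hu and Hu (2010). In their notation, take $n=m=1$, $\Gamma=0$, $D=F=1$ and $\phi=\mathrm{col}(\cos x,\sin x)$. Their observability and remainder assumptions hold, and $J_{\hat x}=1$. Their gain conditions hold with $G=1/4$, $\varpi=2$, $P_1=1$ and $P_\zeta=32$. Yet shifting $x(0)$ by $2\pi j$, $j\in\mathbb Z$, leaves the measurements unchanged. As in Remark 1, no filter satisfies (3).

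To describe the best level, define

$$
\mathcal R(\Omega,J)=\Omega A+A^T\Omega+\Omega BB^T\Omega-H^TJH,\tag{4}
$$

$$
\mathcal E_*=\inf\{\operatorname{tr}\Omega^{-1}:\ \Omega\succ0,\ J\succeq0,\ \operatorname{tr}J=\tau,\ \mathcal R(\Omega,J)\preceq0\}.\tag{5}
$$

The map $\mathcal R$ is matrix convex, so (5) is a convex program. A feasible point is *strict* if $J\succ0$ and $\mathcal R\prec0$. We call $(P,J)$ a *design pair* if $(P^{-1},J)$ is feasible, $J\succ0$, and $A_c=A-PH^TJH$ is Hurwitz. For such a pair, $X\succ0$ denotes the solution of $A_c^TX+XA_c=-I$.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) A strict feasible point exists, and $\mathcal E_*$ is the infimum of $\operatorname{tr}P$ over design pairs.*

*(b) If $(A,B)$ is controllable, (5) has a minimizer. Every minimizer $(P^{-1},J)$ gives a design pair, and for some scalar $\lambda$,*

$$
\mathcal R(P^{-1},J)=0,\qquad HPXPH^T=\lambda I_n,\qquad \operatorname{tr}(B^TXB)+\lambda\tau=\mathcal E_*.\tag{6}
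$$

*Proof.* (a) By detectability, $AP+PA^T+BB^T+I-(\tau/n)PH^THP=0$ has a solution $P\succ0$. Then $(P^{-1},\tau I/n)$ is strict. By convexity, strict points are dense in the feasible set. Each of them gives a design pair, because

$$
A_cP+PA_c^T=P\mathcal R(P^{-1},J)P-BB^T-PH^TJHP.\tag{7}
$$

(b) Let $(\Omega,J)$ be feasible. Along $\dot\xi=A\xi+Bh$, completing the square gives $\frac d{dt}\xi^T\Omega\xi\le|h|^2+\tau|H\xi|^2$. Steering $0$ to each basis vector shows that the feasible $\Omega$ are bounded. The sublevel sets of (5) are therefore compact, and a minimizer exists.

Every feasible $J$ is positive definite. To see this, suppose $Jb=0$ and put $w=H^Tb$. Since $Aw=0$, we have $0\ge w^T\mathcal Rw=|B^T\Omega w|^2$. Hence $B^T\Omega w=0$ and $0=\mathcal Rw=A^T\Omega w$. Controllability gives $\Omega w=0$, so $b=0$.

We now use standard Riccati theory for controllable and detectable systems (Lancaster and Rodman, 1995). For $J\succ0$, the equation $AP+PA^T+BB^T-PH^TJHP=0$ has a unique stabilizing solution $P(J)\succ0$. It is smooth in $J$, and it lies below every $P\succ0$ for which the left side is $\preceq0$.

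Thus a minimizer has $P=P(J)$, and $J$ is a stationary point of $\operatorname{tr}P(\cdot)$ on $\{\operatorname{tr}J=\tau\}$. Differentiation in a direction $J'$ gives $A_cP'+P'A_c^T=PH^TJ'HP$, whence $\operatorname{tr}P'=-\operatorname{tr}(HPXPH^TJ')$. This vanishes for all symmetric traceless $J'$, which proves the second identity in (6). Multiplying (7) by $X$ and taking traces proves the third. ∎

## 3 Filter design and analysis

We first define the filter and the desired sensor positions. We then prove global stability, and finally compare the resulting error with that of an arbitrary scheme.

### 3.1 Filter design

Fix a design pair $(P,J)$. A *pattern* for $J$ consists of $C^1$, 1-periodic unit vectors $\gamma_i(t)$ and weights $w_i>0$ with $\sum_iw_i=1$, such that

$$
\int_0^1\sum_i\sigma_i^{-2}\gamma_i\gamma_i^T\,dt=J,\qquad\int_0^1\sum_iw_i\gamma_i\,dt=0.\tag{8}
$$

The pattern is *fixed* if the $\gamma_i$ are constant. Proposition 1 shows that a pattern always exists, and that a fixed one exists for $N\ge n+1$ sensors with equal noise levels.

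Put $u_i(t)=\gamma_i(\omega t)$, where $\omega>0$. The estimate $\hat z=\mathrm{col}(\hat x,\hat v,\hat\zeta)$ obeys

$$
d\hat z=A\hat z\,dt+PH^T\sum_i\sigma_i^{-2}u_i\,[\,dY_i-u_i^T(\hat x-s_i)\,dt\,].\tag{9}
$$

A formation centre $c$ and two scalars $\mu_1,\mu_2$ are generated by

$$
\begin{aligned}
\dot c&=\hat v+\hat x-c, & c(0)&=\hat x(0),\\
d\mu_1&=-a\mu_1\,dt+\sum_iw_i\,[\,dY_i-u_i^T(c-s_i)\,dt\,], & \mu_1(0)&=0,\\
\dot\mu_2&=-a\mu_2+\mu_1, & \mu_2(0)&=0.
\end{aligned}\tag{10}
$$

For a nominal radius $R>0$, the desired sensor positions are

$$
s_i^*=c-\rho u_i,\qquad\rho=\sqrt{R^2+\kappa^2\mu_2^2}.\tag{11}
$$

The constants $a$ and $\kappa$ are chosen in Lemmas 2 and 3.

The paths $s_i^*$ are $C^1$. Proposition 2 gives controls that make the closed loop well posed and ensure that $o_i=s_i^*-s_i$ satisfies

$$
|o_i(t)|\le\ell+o_0\mathrm e^{-t}.\tag{12}
$$

Here $\ell=0$ for velocity-controlled sensors, while $\ell\in(0,1]$ can be chosen freely for planar unicycles.

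### 3.2 Stability analysis

In this subsection, constants depend only on the model, the design pair and the pattern. They do not depend on $R$, $\omega$, $\ell$, $t$ or the initial data.

For a unit vector $u$, the remainder of the linearized range is $f_{\rho,u}(y)=|\rho u+y|-\rho-u^Ty$. For all $y$,

$$
0\le f_{\rho,u}(y)\le\min\Big\{2|y|,\ \frac{|y|^2}{2\rho}\Big\}.\tag{13}
$$

The quadratic bound follows from $2\rho|\rho u+y|\le\rho^2+|\rho u+y|^2$. We also have

$$
\begin{aligned}
|f_{\rho,u}(y)-f_{\rho,u}(y')|&\le\frac2\rho\,(|y|+|y'|)\,|y-y'|,\\
\Big|f_{\rho,u}(y)-\frac{|y|^2-(u^Ty)^2}{2\rho}\Big|&\le\frac{C|y|^3}{\rho^2}.
\end{aligned}\tag{14}
$$

The first inequality holds because the gradient $\nu(\rho u+y)-u$ has norm at most $2|y|/\rho$. The second is Taylor's formula when $|y|\le\rho/2$, and follows from (13) otherwise.

Now put

$$
y=x-c,\quad y_i=y+o_i,\quad\Delta_i=f_{\rho,u_i}(y_i),\quad\Delta=\sum_iw_i\Delta_i,\quad\bar u=\sum_iw_iu_i,
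$$

$$
J_\omega(t)=\sum_i\sigma_i^{-2}u_iu_i^T,\qquad A_\omega(t)=A-PH^TJ_\omega(t)H.
$$

Since $x-s_i=\rho u_i+y_i$, we have $r_i=u_i^T(x-s_i)+\Delta_i$. The error dynamics are therefore

$$
\begin{aligned}
de&=A_\omega e\,dt+B\,dW-PH^T\sum_iu_i\,(\sigma_i^{-1}dV_i+\sigma_i^{-2}\Delta_i\,dt),\\
\dot y&=-y+e_x+e_v,\\
d\mu_1&=(-a\mu_1+\bar u^Ty+\Delta)\,dt+\sum_iw_i\sigma_i\,dV_i,\\
\dot\mu_2&=-a\mu_2+\mu_1,
\end{aligned}\tag{15}
$$

with $y(0)=e_x(0)$.

Regard (15) as a linear system with inputs $\Delta_i$. By superposition, $e=e^g+e^0+e^\Delta$, and likewise for $y,\mu_1,\mu_2$. The three parts are the responses to the noises, to the initial state, and to the $\Delta_i$. The parts marked $g$ are jointly centred Gaussian. For deterministic $z(0)$, those marked $0$ are deterministic.

**Lemma 2.** *There are $a\in(0,1/4]$ and $\omega_1\geq1$ such that, for $\omega\ge\omega_1$ and $t\ge s\ge0$, the transition matrix $\Phi$ of $A_\omega$ and the process $e^g$ satisfy*

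$$
|\Phi(t,s)|\le C\mathrm e^{-2a(t-s)},\qquad\mathbb E|e^g(t)|^2\le\operatorname{tr}P+C/\omega.
$$

*Proof.* By (8), $\int_0^t(J_\omega-J)\,ds=O(1/\omega)$ uniformly in $t$. Put $\tilde A=A_\omega-A_c$ and $X_\omega(t)=X-\int_0^t(\tilde A^TX+X\tilde A)\,ds$. Then

$$
X_\omega=X+O(1/\omega),\qquad\dot X_\omega+A_\omega^TX_\omega+X_\omega A_\omega=-I+O(1/\omega).
$$

This proves the first claim.

The matrix $\Theta=\mathbb E[e^g(e^g)^T]-P$ starts at $-P$ and satisfies

$$
\dot\Theta=A_\omega\Theta+\Theta A_\omega^T+P\mathcal R(P^{-1},J)P+PH^T(J-J_\omega)HP.
$$

Hence $\Theta(t)\preceq\int_0^t\Phi(t,s)PH^T(J-J_\omega(s))HP\,\Phi(t,s)^Tds$. Integrate by parts, using $\partial_s\Phi=-\Phi A_\omega$ and the boundedness of $A_\omega$. The integral is $O(1/\omega)$ uniformly in $t$. ∎

We use this $a$ in (10). The next lemma is the main step towards global stability. The remainders $\Delta_i$ are nonnegative, so they cannot cancel in $\mu_1$, whereas the linear term $\bar u^Ty$ averages out. Thus $\mu_2$ measures the accumulated nonlinearity, and (11) enlarges the formation enough to suppress it.

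**Lemma 3.** *There are $\omega_0\ge\omega_1$ and $\kappa>0$ with the following property. For $\omega\ge\omega_0$ and $R>0$, along every path satisfying (12),*

$$
|e^\Delta|+|y^\Delta|+|\mu_1^\Delta|+|\mu_2^\Delta|\le C\,\mathcal F_{a/2}\min\{\theta,\theta^2/R\},\tag{16}
$$

*where $\theta_0=|y^g+y^0|+\ell+o_0\mathrm e^{-t}$ and $\theta=\theta_0+\mathcal F_a\theta_0+|\mu_2^g+\mu_2^0|$.*

*Proof.* Put $q=\mathcal F_a\Delta$ and $\bar q=\mathcal F_aq$. We have $0\le\Delta_i\le\Delta/w_i$ and $2a<1$. By Lemma 2 there is $C_1\ge1$, independent of $\kappa$, such that

$$
|e^\Delta|+|y^\Delta|+|\dot y^\Delta|\le C_1\mathcal F_{2a}\Delta\le C_1q.\tag{17}
$$

By (8), $\bar U(t)=\int_0^t\bar u\,ds$ satisfies $|\bar U|\le1/\omega$. Integration by parts gives

$$
\mu_1^\Delta-q=\mathcal F_a(\bar u^Ty^\Delta)=\bar U^Ty^\Delta-\mathcal F_a\big(\bar U^T(\dot y^\Delta+ay^\Delta)\big).
$$

Since $\mathcal F_a\mathcal F_{2a}\Delta\le q/a$, the right side is at most $C_1(1+1/a)q/\omega$ in modulus. With $\omega_0=\max\{\omega_1,2C_1(1+1/a)\}$ we obtain

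$$
\tfrac12q\le\mu_1^\Delta\le\tfrac32q,\qquad\tfrac12\bar q\le\mu_2^\Delta\le\tfrac32\bar q.\tag{18}
$$

By (12) and (17), $|y_i|\le\theta_0+C_1q$. The linear bound in (13) then gives $\Delta\le2\theta_0+2C_1q$, and applying $\mathcal F_a$ yields $q\le2\mathcal F_a\theta_0+2C_1\bar q$. Moreover, (18) implies

$$
\bar q\le\min\{\bar q,2|\mu_2|\}+2|\mu_2^g+\mu_2^0|.
$$

Combining these estimates,

$$
|y_i|\le4C_1^2\theta+\beta,\qquad\beta=2C_1^2\min\{\bar q,2|\mu_2|\}.
$$

If $\beta\le4C_1^2\theta$, then (13) and $\rho\ge R$ give $\Delta_i\le C\min\{\theta,\theta^2/R\}$. Otherwise $|y_i|\le2\beta$, and (13) with $\rho\ge\kappa|\mu_2|$ gives

$$
\Delta_i\le\frac{2\beta^2}\rho\le\frac{16C_1^4\,\bar q\,|\mu_2|}\rho\le\frac{16C_1^4}\kappa\,\bar q.
$$

Choose $\kappa=64C_1^4/a^2$. In both cases $\Delta\le C\min\{\theta,\theta^2/R\}+a^2\bar q/4$. Since $\dot q=-aq+\Delta$ and $\dot{\bar q}=-a\bar q+q$,

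$$
\frac d{dt}\Big(q+\frac a2\bar q\Big)\le-\frac a2\Big(q+\frac a2\bar q\Big)+C\min\{\theta,\theta^2/R\}.
$$

Integrating this inequality and using (17) and (18) proves (16). ∎

We can now state the first main result.

**Theorem 1.** *Consider the target (1) and $N\ge1$ range sensors (2) under Assumption 1. Fix a design pair and a pattern, and take $a,\kappa,\omega_0$ from Lemmas 2 and 3. Use (9)–(11) with any $R>0$ and $\omega\ge\omega_0$, and with the controls of Proposition 2. For any deterministic initial data, put $\delta(t)=(|e(0)|+o_0)\mathrm e^{-at/4}$. Then, for all $t\ge0$ and $1\le p<\infty$,*

$$
\mathbb E|e(t)|^2\le C\delta(t)^2+\operatorname{tr}P+C\Big(\frac1{R^2}+\frac\ell R+\frac1\omega\Big),\tag{19}
$$

$$
\|e(t)\|_p+\max_i\|r_i(t)-R\|_p\le C_p(1+\delta(t)).\tag{20}
$$

*For a fixed pattern, the term $1/\omega$ is absent. If the noises are set to zero and $\ell=0$, then $|e(t)|\le C\delta(t)$.*

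*Proof.* By Lemma 2, the parts marked $g$ have moments bounded uniformly in time. The parts marked $0$ are bounded by $C|e(0)|\mathrm e^{-at/2}$. Hence $\theta\le\theta'+\theta''$, where $\theta'\ge0$, $\sup_t\|\theta'(t)\|_p\le C_p$ for all $p$, and $\theta''=C(|e(0)|+o_0)\mathrm e^{-at/2}$. Considering which of $\theta',\theta''$ is larger gives

$$
\min\{\theta,\theta^2/R\}\le4\min\{\theta',\theta'^2/R\}+2\theta''.
$$

Lemma 3 and Minkowski's inequality now yield

$$
\|e^\Delta\|_p+\|y^\Delta\|_p+\|\mu_1^\Delta\|_p+\|\mu_2^\Delta\|_p\le C_p(\min\{1,1/R\}+\delta).\tag{21}
$$

Thus $e,y,y_i,\mu_1,\mu_2$ all have $L^p$ norm at most $C_p(1+\delta)$. Since $|r_i-R|\le\kappa|\mu_2|+|y_i|$, this proves (20). Without noise and with $\ell=0$, we may take $\theta'=0$, which proves the last assertion.

For $R<1$, (19) follows from (20). Let $R\ge1$, and expand

$$
\mathbb E|e|^2=\mathbb E|e^g|^2+2\,\mathbb E[(e^g)^Te^\Delta]+\mathbb E|e^0+e^\Delta|^2.\tag{22}
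$$

Lemma 2 bounds the first term. By (21), the last term is at most $C(R^{-2}+\delta^2)$.

For the middle term, put $\tilde\Delta_i=(|y^g|^2-(u_i^Ty^g)^2)/(2R)$. We have $|1/\rho-1/R|\le\kappa|\mu_2|/R^2$, so (14) gives

$$
|\Delta_i-\tilde\Delta_i|\le\frac2R(|y_i|+|y^g|)\,|y_i-y^g|+\frac C{R^2}\big(|y^g|^3+|\mu_2||y^g|^2\big).
$$

By (12) and (21), $\|y_i-y^g\|_4\le C(R^{-1}+\ell+\delta)$. Hölder's inequality and $2\delta/R\le\delta^2+R^{-2}$ then give

$$
\|\Delta_i-\tilde\Delta_i\|_2\le C(R^{-2}+\ell/R+\delta^2).
$$

Third moments of jointly centred Gaussian variables vanish, so $\mathbb E[e^g(t)\tilde\Delta_i(s)]=0$. Since

$$
e^\Delta(t)=-\int_0^t\Phi(t,s)PH^T\sum_i\sigma_i^{-2}u_i(s)\Delta_i(s)\,ds,
$$

we conclude that

$$
\big|\mathbb E[e^g(t)^Te^\Delta(t)]\big|\le C\,\mathcal F_{2a}(R^{-2}+\ell/R+\delta^2)(t)\le C(R^{-2}+\ell/R+\delta(t)^2).
$$

Substitution in (22) proves (19). For a fixed pattern the closed loop does not depend on $\omega$, so we may let $\omega\to\infty$. ∎

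### 3.3 Optimality analysis

We now consider an arbitrary scheme. To express that the initial state is unknown, let $z(0)\sim\mathcal N(0,I)$. Define the long-run error and the long-run distance to the nearest sensor by

$$
\mathcal E=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E|e|^2dt,\qquad
\mathcal D=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\min_ir_i\,dt.
$$

Averaging (3) over $z(0)$ shows that a scheme which tracks at level $a_3$ has $\mathcal E\le a_3$.

The lower bounds come from moving the target while keeping the observations fixed. A *variation* on $[0,T]$ is a deterministic solution of $\dot\xi=A\xi+Bh$ with bounded measurable $h$. Its energy is $I_\xi=|\xi(0)|^2+\int_0^T(|h|^2+\tau|H\xi|^2)\,dt$. For $0<\epsilon\le1$, put

$$
\begin{gathered}
z^\epsilon=z+\epsilon\xi,\qquad r_i^\epsilon=|Hz^\epsilon-s_i|,\qquad\nu_i=\nu(x-s_i),\qquad\nu_i^\epsilon=\nu(Hz^\epsilon-s_i),\\
dW^\epsilon=dW+\epsilon h\,dt,\qquad dV_i^\epsilon=dV_i-\sigma_i^{-1}(r_i^\epsilon-r_i)\,dt.
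\end{gathered}
$$

These processes satisfy (1)–(2) with the same $Y$, and hence with the same $s_i$ and $\hat z$. Let $\Lambda^\epsilon=\exp(-M^\epsilon-Q^\epsilon/2)$, where

$$
\begin{aligned}
M^\epsilon&=\epsilon\,\xi(0)^Tz(0)+\epsilon\int_0^Th^TdW-\sum_i\sigma_i^{-1}\int_0^T(r_i^\epsilon-r_i)\,dV_i,\\
Q^\epsilon&=\epsilon^2|\xi(0)|^2+\epsilon^2\int_0^T|h|^2dt+\sum_i\sigma_i^{-2}\int_0^T(r_i^\epsilon-r_i)^2dt\ \le\ \epsilon^2I_\xi.
\end{aligned}
$$

**Lemma 4.** *Every scheme has the following properties.*

*(a) On $[0,T]$, the law of $(z^\epsilon,W^\epsilon,V^\epsilon,Y)$ under $\Lambda^\epsilon\mathbb P$ equals that of $(z,W,V,Y)$ under $\mathbb P$. Moreover $\|\Lambda^\epsilon-1\|_p\le C\epsilon$, where $C$ depends only on $p<\infty$ and an upper bound for $I_\xi$.*

*(b) For each $t$, $r_i(t)>0$ almost surely. The function $\mathbb E[1/r_i(t)]$ is bounded on bounded intervals.*

*(c) Let $K(t)\succeq0$ be deterministic, bounded and measurable. Let $\Pi(t)\succ0$ solve $\dot\Pi=A\Pi+\Pi A^T+BB^T-\Pi H^TKH\Pi$, and define $S$ by*

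$$
dS=(A-\Pi H^TKH)S\,dt+B\,dW-\Pi H^T\sum_i\sigma_i^{-1}\nu_i\,dV_i,\qquad S(0)=\Pi(0)z(0).\tag{23}
$$

*Then $\mathbb E[e(T)S(T)^T]=\Pi(T)$ whenever $e(T)\in L^2$.*

*Proof.* (a) Since $Q^\epsilon$ is bounded, Girsanov's theorem applies. Under $\Lambda^\epsilon\mathbb P$, the vector $z^\epsilon(0)$ is standard Gaussian and $(W^\epsilon,V^\epsilon)$ is a Brownian motion independent of it. Uniqueness in law proves the first claim. The second follows from $|\Lambda^\epsilon-1|\le(1+\Lambda^\epsilon)|\log\Lambda^\epsilon|$, together with

$$
\mathbb E(\Lambda^\epsilon)^p\le\mathrm e^{p(p-1)I_\xi/2},\qquad\|M^\epsilon\|_p\le C_p\,\epsilon\,I_\xi^{1/2}\qquad(p\ge1).
$$

(b) Take $T=t$, a unit vector $b\in\mathbb R^n$, and $\xi(s)=\mathrm e^{A(s-t)}H^Tb$ with $h=0$. If $\mathbb P(r_i(t)=0)>0$, then by (a) each event $\{x(t)-s_i(t)=-\epsilon b\}$ has positive probability. There are uncountably many such events and they are disjoint, a contradiction.

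Next, (a) gives, at time $t$,

$$
\mathbb E[b^T(\nu_i^\epsilon-\nu_i)]=\mathbb E[(1-\Lambda^\epsilon)\,b^T\nu_i^\epsilon]\le C\epsilon,
$$

with $C$ locally bounded in $t$. The variable inside the first expectation is nonnegative by convexity of the norm. Fatou's lemma yields $\mathbb E[(1-(b^T\nu_i)^2)/r_i]\le C$. Summing over an orthonormal basis gives $(n-1)\mathbb E[1/r_i]\le nC$.

(c) By (b) and dominated convergence, $M^\epsilon/\epsilon$ converges in $L^2$ to

$$
S_\xi=\xi(0)^Tz(0)+\int_0^Th^TdW-\sum_i\sigma_i^{-1}\int_0^T\nu_i^TH\xi\,dV_i.
$$

Thus $(1-\Lambda^\epsilon)/\epsilon\to S_\xi$ in probability, and also in $L^2$ by the $L^4$ bound in (a). Part (a) gives $\mathbb Ee(T)=\mathbb E[\Lambda^\epsilon(e(T)+\epsilon\xi(T))]$, so $\mathbb E[e(T)S_\xi]=\xi(T)$.

Let $\dot\eta=-(A-\Pi H^TKH)^T\eta$, with $\eta(T)$ arbitrary. The Riccati equation shows that $\xi=\Pi\eta$ is a variation with $h=B^T\eta$. Itô's formula gives $S_\xi=\eta(T)^TS(T)$, which proves the claim. ∎

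The second main result applies to all filters and sensor motions.

**Theorem 2.** *Consider (1)–(2) with $n\ge2$ under Assumption 1.*

*(a) Every scheme satisfies $\mathcal E\ge\mathcal E_*$.*

*(b) If $(A,B)$ is controllable, there is $c_0>0$, depending only on $A$, $B$ and the $\sigma_i$, such that for every $R>0$, every scheme with $\mathcal D\le R$ satisfies*

$$
\mathcal E\ge\mathcal E_*+\frac{c_0}{R^2}.\tag{24}
$$

*Proof.* We may assume $\mathcal E<\infty$, so that $\mathbb E|e|^2$ is locally integrable.

(a) In Lemma 4(c), take $K(t)=\mathbb E\sum_i\sigma_i^{-2}\nu_i\nu_i^T$, which has trace $\tau$, and $\Pi(0)=I$. The matrices $\mathbb E[SS^T]$ and $\Pi$ solve the same linear Lyapunov differential equation with the same initial value, so they are equal. Hence $0\le\mathbb E|e-S|^2=\mathbb E|e|^2-\operatorname{tr}\Pi$ for almost every $t$.

The inverse $\Omega=\Pi^{-1}$ satisfies $\dot\Omega=-\mathcal R(\Omega,K)$. Let bars denote averages over $[0,T]$. By convexity,

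$$
\mathcal R(\bar\Omega,\bar K)\preceq(\Omega(0)-\Omega(T))/T\preceq I/T.
$$

Fix a strict feasible point $(\Omega^\circ,J^\circ)$ and $\vartheta\in(0,1)$. For large $T$, the point $(1-\vartheta)(\bar\Omega,\bar K)+\vartheta(\Omega^\circ,J^\circ)$ is feasible. Therefore

$$
(1-\vartheta)\mathcal E_*\le\operatorname{tr}\bar\Omega^{-1}\le\frac1T\int_0^T\operatorname{tr}\Pi\,dt\le\frac1T\int_0^T\mathbb E|e|^2dt.
$$

Let $T\to\infty$ and then $\vartheta\to0$.

(b) *Step 1: an identity for the excess error.* Take the pair $(P,J)$ of Lemma 1(b), and use (23) with $\Pi\equiv P$ and $K\equiv J$. Since $|\nu_i|=1$, Itô's formula and (6) give

$$
\frac d{dt}\mathbb E[S^TXS]=-\mathbb E|S|^2+\operatorname{tr}(B^TXB)+\lambda\tau=-\mathbb E|S|^2+\mathcal E_*,
$$

whatever the sensor motion. Thus $\mathbb E[S^TXS]$ is bounded, and the time average of $\mathbb E|S|^2$ tends to $\mathcal E_*$. Lemma 4(c) gives $\mathbb E[e^TS]=\mathcal E_*$ for almost every $t$. Consequently,

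$$
\mathcal E=\mathcal E_*+\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E|e-S|^2dt.\tag{25}
$$

Put $Z=z-S$, so that $e-S=Z-\hat z$. Then

$$
dZ=A_cZ\,dt+PH^TdU,\qquad dU=Jx\,dt+\sum_i\sigma_i^{-1}\nu_i\,dV_i.\tag{26}
$$

We show that $Z$ changes under variations which leave $Y$ fixed, so that no estimate $\hat z$ can reproduce it.

*Step 2: test variables.* Fix an integer $k\ge1$ and put $T=k+1$. In Steps 2 and 3, integrals run over $[k,k+1]$, and constants are independent of $k$ and of the scheme. Put

$$
g_k=\int\mathbb E|e-S|^2dt,\qquad d_k=\int\mathbb E\min_ir_i\,dt,\qquad\psi(t)=6(t-k)(k+1-t).
$$

Let $b_j$ be the standard basis of $\mathbb R^{2n+m}$. By controllability, there are variations $\xi_j$ that vanish on $[0,k-1]$ and equal $\mathrm e^{A(t-k)}b_j$ on $[k,k+1]$, with energies independent of $k$. Define $\alpha_j(t)=\psi(t)H\mathrm e^{-A^T(t-k)}b_j$. Then $\sum_jH\xi_j\alpha_j^T=\psi I_n$ on $[k,k+1]$, so for every $n\times n$ matrix $M$,

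$$
\sum_j\alpha_j^TMH\xi_j=\psi\operatorname{tr}M.\tag{27}
$$

Let $L=(HPH^T)^{-1}H$ and $\beta_j^T=-\dot\alpha_j^TL-\alpha_j^TLA_c$. By (26), $dU=L(dZ-A_cZ\,dt)$. Since $\alpha_j$ vanishes at both endpoints, integration by parts gives

$$
G_j:=\int\alpha_j^TdU-\int\beta_j^T\hat z\,dt=\int\beta_j^T(e-S)\,dt.
$$

In particular, $\|G_j\|_2\le C\sqrt{g_k}$. Finally, put $\chi=\sum_i\sigma_i^{-1}(V_i(k+1)-V_i(k))$.

*Step 3: the curvature term.* Apply the variation $\xi_j$. Define $\chi^\epsilon$ and $G_j^\epsilon$ by replacing $x,\nu_i,V_i$ with $Hz^\epsilon,\nu_i^\epsilon,V_i^\epsilon$ in $\chi$ and in $dU$. Lemma 4(a) gives $\mathbb E[\Lambda^\epsilon\chi^\epsilon G_j^\epsilon]=\mathbb E[\chi G_j]$. Since $|\chi^\epsilon-\chi|\le C\epsilon$, it also gives

$$
\mathbb E[\chi(G_j^\epsilon-G_j)]=\mathbb E[(\chi-\Lambda^\epsilon\chi^\epsilon)G_j^\epsilon]\le C\epsilon\|G_j^\epsilon\|_2.\tag{28}
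$$

The term containing $\hat z$ is unchanged by the variation, so

$$
G_j^\epsilon-G_j=\int\alpha_j^T\Big[\epsilon JH\xi_j-\sum_i\sigma_i^{-2}\nu_i^\epsilon(r_i^\epsilon-r_i)\Big]dt+\sum_i\sigma_i^{-1}\int\alpha_j^T(\nu_i^\epsilon-\nu_i)\,dV_i.
$$

This tends to zero in $L^2$. By the Itô isometry, the last sum contributes $\sum_i\sigma_i^{-2}\,\mathbb E\int\alpha_j^T(\nu_i^\epsilon-\nu_i)\,dt$ to the left side of (28).

Divide (28) by $\epsilon$ and let $\epsilon\to0$. Dominated convergence applies, because $|r_i^\epsilon-r_i|/\epsilon\le C$ and $|\nu_i^\epsilon-\nu_i|/\epsilon\le C/r_i$, which is integrable by Lemma 4(b). We obtain

$$
\mathbb E\Big[\chi\int\alpha_j^T\Big(J-\sum_i\sigma_i^{-2}\nu_i\nu_i^T\Big)H\xi_j\,dt\Big]+\sum_i\sigma_i^{-2}\,\mathbb E\int\alpha_j^T\,\frac{I_n-\nu_i\nu_i^T}{r_i}\,H\xi_j\,dt\le C\sqrt{g_k}.
$$

Now sum over $j$ and use (27). The first matrix has trace $\tau-\tau=0$, so the first term disappears. What remains is

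$$
(n-1)\sum_i\sigma_i^{-2}\int\psi\,\mathbb E[1/r_i]\,dt\le C\sqrt{g_k}.\tag{29}
$$

The function $\psi$ is a probability density bounded by $3/2$. By Jensen's inequality, the left side of (29) is at least $2(n-1)/(3d_k\max_i\sigma_i^2)$. Hence $g_k\ge c_0/d_k^2$ for a constant $c_0>0$.

*Step 4: averaging.* A second use of Jensen's inequality gives

$$
\frac1l\sum_{k=1}^lg_k\ge c_0\Big(\frac1l\sum_{k=1}^ld_k\Big)^{-2}.
$$

Let $l\to\infty$. Then $\mathcal D\le R$ and (25) prove (24). ∎

The upper and lower bounds match.

**Corollary 1.** *Consider (1)–(2) with $n\ge2$ and $N\ge1$. Let the sensors be velocity-controlled, or unicycles if $n=2$, with no bounds on their inputs.*

*(a) The target can be tracked if and only if $(\Gamma,D)$ is detectable. In that case, the infimum of the achievable levels $a_3$ in (3) is $\mathcal E_*$.*

*(b) Suppose that $(\Gamma,D)$ is detectable and $(A,B)$ is controllable. Let $\mathcal E(R)$ be the infimum of $\mathcal E$ over schemes with $\mathcal D\le R$. For all sufficiently large $R$,*

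$$
\mathcal E_*+\frac{c_0}{R^2}\le\mathcal E(R)\le\mathcal E_*+\frac C{R^2}.
$$

*The design (9)–(11) achieves the upper bound while keeping every sensor within long-run mean distance $R$. For $N\ge n+1$ sensors with equal noise levels, it does so with a fixed pattern.*

*Proof.* Necessity and the lower bounds are Remark 1 and Theorem 2. Propositions 1 and 2 below supply the patterns and controls needed in Theorem 1.

For (a), choose $\operatorname{tr}P$ close to $\mathcal E_*$ by Lemma 1(a). Then take $R$ and $\omega$ large in (19).

For (b), use the pair of Lemma 1(b), with nominal radius $R/2$, $\ell\le1/R$ and $\omega=R^2$. By (20), each long-run mean distance is at most $R/2+C$, which is at most $R$ for large $R$. The error bound follows from (19). ∎

## 4 Motion coordination of sensors

It remains to construct patterns satisfying (8) and controls satisfying (12). Neither construction uses the results of Sections 3.2 and 3.3.

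Unit vectors with a prescribed sum of outer products can be obtained from the Schur–Horn theorem (Horn, 1954). Here the vectors must also balance with strictly positive weights.

**Proposition 1.** *Let $n\ge2$, $J\succ0$ and $\operatorname{tr}J=\tau$.*

*(a) A pattern for $J$ exists for every $N\ge1$ and all $\sigma_i>0$.*

*(b) If $N\ge n+1$ and $\sigma_i=\sigma$ for all $i$, a fixed pattern exists.*

*Proof.* (a) Let $g(\vartheta)$ be $J^{1/2}$ times the vector formed by the first $n$ functions in the list $\cos\vartheta,\sin\vartheta,\cos3\vartheta,\cos5\vartheta,\dots$. Then $g$ never vanishes, $g(\vartheta+\pi)=-g(\vartheta)$, and $\int_0^{2\pi}gg^Td\vartheta=\pi J$.

Parametrize $\gamma=g/|g|$ by $dt=|g|^2d\vartheta/(\pi\tau)$. This smooth curve has period 1 and mean zero, and $\int_0^1\gamma\gamma^Tdt=J/\tau$. Take $\gamma_i(t)=\gamma(t+i/N)$ and $w_i=1/N$.

(b) Let $M=(\sigma J^{1/2},0)\in\mathbb R^{n\times N}$ and $Q=M^TM-I_N$. Let $f$ be the last standard basis vector of $\mathbb R^N$. Then $\operatorname{tr}Q=0$, $Mf=0$ and $f^TQf=-1$.

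Call a vector $b$ *null* if $b^TQb=0$. A traceless quadratic form has an orthonormal basis of null vectors: choose one null unit vector and repeat on its orthogonal complement. Among these bases, take $b_1,\dots,b_N$ with the largest number of vectors not orthogonal to $f$.

Suppose that $b_1^Tf=0$. Expanding $f^TQf=-1$ in this basis gives two distinct indices, say 2 and 3, for which $b_2^Tf$, $b_3^Tf$ and $b_2^TQb_3$ are all nonzero. There are two cases.

* If $b_1^TQb_j=0$ for some $j\in\{2,3\}$, replace $b_1,b_j$ by $(b_1\pm b_j)/\sqrt2$. Both vectors are null and neither is orthogonal to $f$. This contradicts maximality.
* Otherwise, the form on $\operatorname{span}(b_1,b_2,b_3)$ is traceless and has determinant $2(b_1^TQb_2)(b_1^TQb_3)(b_2^TQb_3)\ne0$. It therefore has infinitely many null lines, and each plane contains at most two of them. Each null line belongs to exactly one orthogonal triple of null lines, because the form on its orthogonal plane is traceless and nonzero. At most two triples contain a line orthogonal to $f$. Replacing $b_1,b_2,b_3$ by any other triple contradicts maximality.

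After sign changes, we may thus assume $b_i^Tf>0$ for all $i$. The vectors $\gamma_i=Mb_i$ have unit length, and

$$
\sum_i\gamma_i\gamma_i^T=MM^T=\sigma^2J,\qquad\sum_i(b_i^Tf)\gamma_i=Mf=0.
$$

Normalizing the numbers $b_i^Tf$ gives the weights. ∎

We next steer the sensors. The velocity of the desired position is known from the filter state:

$$
\dot s_i^*=\hat v+\hat x-c-\dot\rho\,u_i-\rho\,\dot u_i,\qquad\dot\rho=\kappa^2\mu_2(\mu_1-a\mu_2)/\rho.
$$

For a velocity-controlled sensor, put $\ell=0$ and $\bar s_i=s_i$, and apply

$$
\dot s_i=\dot s_i^*+s_i^*-s_i.\tag{30}
$$

A planar unicycle obeys $\dot s_i=v_{s,i}\,\mathrm{col}(\cos\varphi_i,\sin\varphi_i)$ and $\dot\varphi_i=\varpi_i$. We use the standard off-axis reference point (Lawton et al., 2003), a version of which also appears in Hu and Hu (2010). Choose $\ell\in(0,1]$, put $\bar s_i=s_i+\ell\,\mathrm{col}(\cos\varphi_i,\sin\varphi_i)$, and apply

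$$
\begin{pmatrix}v_{s,i}\\ \ell\,\varpi_i\end{pmatrix}=
\begin{pmatrix}\cos\varphi_i&\sin\varphi_i\\-\sin\varphi_i&\cos\varphi_i\end{pmatrix}(\dot s_i^*+s_i^*-\bar s_i).\tag{31}
$$

**Proposition 2.** *Under (30) or (31), and for any initial sensor states, the closed loop with (1), (2) and (9)–(11) has a unique global strong solution and defines a scheme. Inequality (12) holds with $o_0=\max_i|s_i^*(0)-\bar s_i(0)|$.*

*Proof.* We have $\rho\ge R>0$ and $|\dot\rho|\le\kappa|\mu_1-a\mu_2|$. The closed-loop drift is therefore locally Lipschitz with linear growth, and the noise is additive. This gives a unique global strong solution.

The same bounds hold for the filter and sensor equations when $Y$ is regarded as an input. The input enters additively, through $Y_i$ and $\int u_i\,dY_i=u_iY_i-\int\dot u_iY_i\,dt$. Hence $\hat z$ and the $s_i$ are nonanticipative functionals of the path $Y$.

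Both controls give $\frac d{dt}(s_i^*-\bar s_i)=-(s_i^*-\bar s_i)$. Since $|\bar s_i-s_i|=\ell$, (12) follows. ∎

**Remark 3.** Suppose that the target has the same model on each axis, with independent disturbances, and that Lemma 1(b) applies. The program (5) is then invariant under orthogonal changes of coordinates in $\mathbb R^n$. Averaging a minimizer over these changes shows that $J=\tau I/n$ is optimal. For three equal sensors in the plane, directions $120^\circ$ apart form a fixed pattern for this $J$. Thus the equilateral triangle proposed by Hu and Hu (2010), with the adaptive radius (11), achieves the optimal order in Corollary 1(b). For example, if $\Gamma=0$ and $D=F=I_n$, the Riccati equation gives

$$
\mathcal E_*=n\,(2j^{-5/6}+3j^{-1/2}+2j^{-1/6}),\qquad j=\tau/n.
$$

**Remark 4.** The commanded velocity relative to the target is $\dot s_i^*-v=-\dot y-\dot\rho\,u_i-\rho\,\dot u_i$. By the proof of Theorem 1, its moments are bounded in time. For a fixed pattern, its $L^p$ norm is at most $C_p(1+\delta(t))$, uniformly in $R$. For a moving pattern, the choice $\omega=R^2$ in Corollary 1(b) requires relative speeds of order $R^3$. We do not claim that such speeds are necessary.

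## 5 Conclusion

For a second-order linear Gaussian target in dimension at least two, we constructed a filter and a motion law for Euclidean range sensors that track globally exactly when the exogenous system is detectable. The infimum of the mean-square levels is the value of the convex program (5). For controllable targets, the curvature of the range measurement forces an additional error of order $R^{-2}$ at large mean distance $R$, and the design attains this order. The constructions assume shared measurements and no limits on speed or sensing distance. Imposing such limits, and finding the exact coefficient of $R^{-2}$, are left open.
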